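# Uniform Error Bounds for Low-rank Chebyshev Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-dependent discretizations, such as those of linear fluid-structure interaction problems, lead to non-symmetric matrix equations that can be solved by a Chebyshev iteration with low-rank truncation. The error bound of Weinhandl, Benner and Richter for this method grows exponentially with the iteration number, and it presupposes that every truncation error is small. We assume that the numerical range of the preconditioned operator, in the norm used for truncation, lies in a Chebyshev ellipse with convergence factor $q<1$. For the unchanged method, we derive a bound that is independent of the iteration number and gives the exact worst case for self-adjoint operators. For a variant that feeds the truncation remainder back two steps later, no assumption on the truncation errors is needed. Its distance to the untruncated iteration is bounded, for all steps, by a constant times the largest best rank-$r$ error of the untruncated iterates. This requires an iterate rank $R\ge r$ with $R>4q^2r/(1-q^2)^2$ and a sufficiently large fixed rank for the remainder. For this variant, the condition on $R$ is sharp if the ellipse is a segment, and sharp within a factor of four otherwise.

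## 1. Introduction

Let the columns of $X\in\mathbb R^{M\times m}$ be the finite element solutions of a linear fluid-structure interaction problem for $m$ samples of the material parameters. As in [2], they satisfy a matrix equation
$$
F(X):=A_0X+\sum_{k=1}^{K-1}A_kXD_k=B \tag{1.1}
$$
with diagonal matrices $D_k$. Weinhandl, Benner and Richter [1] solve (1.1) by truncated versions of GMRES and of the Chebyshev iteration [3]. The latter is called ChebyshevT.

Their theorem "Approximation Error of ChebyshevT" concerns the distance $e_l$ between the $l$th truncated and the $l$th untruncated iterate. If every truncation has accuracy $\epsilon$, it bounds $e_l$ by a recursion
$$
e_l\le(1+|\alpha_{l-1}|\sigma_{\mathcal P})\,e_{l-1}+\cdots,
$$
where $\sigma_{\mathcal P}$ is the norm of the preconditioned operator. In their example the resulting bound grows at least like $2.6^l$. Moreover, the algorithm fixes a rank, so $\epsilon$ is known only after the run.

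This paper addresses both points under a numerical range condition (Assumption 2.1). Theorem 4.3 replaces the recursion by a bound that is uniform in $l$ and attained in the self-adjoint case. The main result, Theorem 4.6, removes $\epsilon$. It concerns a compensated method, ChebyshevC, with one additional term in the recurrence. Under explicit conditions on the two ranks of that method, it gives
$$
\|\hat X_l-X_l\|\le C\max_{j\le l}\tau_r(X_j),\qquad
\|\hat X_l-X\|\le 2\tilde q^{\,l}\|\hat X_0-X\|+C\tau_r(X).
$$
Here $\hat X_l$ and $X_l$ are the truncated and untruncated iterates from the same start, and $\tau_r$ is the best rank-$r$ error. The constants $C$ and $\tilde q<1$ do not depend on $l$, $M$ or $m$. For large enough ranks, $\tilde q$ is arbitrarily close to the Chebyshev factor $q$.

Section 2 states the assumption and verifies it for stationary fluid-structure interaction matrices. The methods are described in Section 3 and the bounds are proved in Section 4. Section 5 shows that the rank condition is essentially necessary and that ChebyshevT itself admits no bound of the second kind.

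## 2. Parameter-dependent Discretization

### 2.1. The Matrix Equation

Fix a nonsingular preconditioner $P$ and a symmetric positive definite $N\in\mathbb R^{M\times M}$. Throughout,
$$
\langle Y,Z\rangle:=\operatorname{trace}(Y^TNZ),\qquad \|Y\|^2:=\langle Y,Y\rangle .
$$
The choice $N=I$ gives the Frobenius norm used in [1]. We write $\mathcal A_P:=P^{-1}F$ and $\mathcal R(Y):=P^{-1}(B-F(Y))$.

**Assumption 2.1 (Ellipse).** There are $0<c\le a<d$ such that the numerical range of the complexification of $\mathcal A_P$ lies in the closed ellipse with foci $d\pm c$ and semi-major axis $a$.

Define $\theta>0$ and $\gamma\ge1$ by $d=c\cosh\theta$ and $a=c(\gamma+\gamma^{-1})/2$, and put
$$
q_0:=e^{-\theta},\qquad q:=\gamma q_0<1,\qquad \mathcal S:=(d-\mathcal A_P)/c .
$$
The number $q$ is the Chebyshev convergence factor of the ellipse. If $\gamma=1$, then $\mathcal A_P$ is self-adjoint and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa:=(d+c)/(d-c)$.

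### 2.2. The Preconditioned Fluid-structure Interaction Matrix

In [1], the location of the spectrum is observed numerically and a proof is left open. Consider the stationary problem on a matching mesh with a parameter-independent pressure stabilization. Eliminate the Dirichlet values and the vanishing solid velocity. Order the unknowns as fluid velocity, pressure, solid deformation (including the interface) and fluid deformation. For the Lamé parameters $\mu,\lambda$ and the fluid density $\rho$, the matrix then has the form
$$
A(\mu,\lambda,\rho)=\begin{pmatrix}\rho V&-Q^T&0&0\\ Q&C&0&0\\ *&*&\mu E_1+\lambda E_2&0\\ 0&0&*&E_f\end{pmatrix}. \tag{2.1}
$$

**Proposition 2.2 (Spectrum and Numerical Range).** In (2.1), let $V$, $E_1$ and $QV^{-1}Q^T+C$ be symmetric positive definite, $C$ and $E_2$ symmetric positive semidefinite, and $E_f$ nonsingular. Let $P=A(\bar\mu,\bar\lambda,\bar\rho)$ with positive arguments. Suppose that $\mu/\bar\mu$, $\lambda/\bar\lambda$ and $\rho/\bar\rho$ lie in $[1-c,1+c]$ for all samples, where $0<c<1$.

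Then the spectrum of $\mathcal A_P$ lies in $[1-c,1+c]$. For each $a\in(c,1)$, Assumption 2.1 holds with $d=1$ and a block diagonal $N$.

*Proof.* Put $\bar V=\bar\rho V$, $\bar E=\bar\mu E_1+\bar\lambda E_2$ and
$$
\Pi=I-\bar V^{-1}Q^T(Q\bar V^{-1}Q^T+C)^{-1}Q .
$$
Block elimination shows that $P^{-1}A(\mu,\lambda,\rho)$ is block lower triangular with diagonal blocks
$$
I+(\rho/\bar\rho-1)\Pi,\qquad I,\qquad \bar E^{-1}(\mu E_1+\lambda E_2),\qquad I .
$$
The matrix $\Pi$ is $\bar V$-self-adjoint, and its spectrum lies in $[0,1]$ because $C$ is semidefinite. The third block is $\bar E$-self-adjoint, and its Rayleigh quotients are convex combinations of $\mu/\bar\mu$ and $\lambda/\bar\lambda$. This proves the first claim.

Take $N=\operatorname{diag}(\bar V,s^2I,s^4\bar E,s^6I)$. For each sample, $N^{1/2}P^{-1}AN^{-1/2}$ is a symmetric matrix with spectrum in $[1-c,1+c]$ plus a term of norm $O(s)$. The ellipse is convex and contains a neighborhood of this interval. Since $\mathcal A_P$ acts column by column, a small $s>0$ suffices. ∎

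The interval does not depend on the mesh, but $s$ may. The parameter ranges of [1] give $c=75/125=0.6$, which is the value computed there.

## 3. The Low-rank Methods

### 3.1. Truncation

By the singular values of $Y$ we mean those of $N^{1/2}Y$. The operator $\mathcal T_R$ truncates this singular value decomposition to rank $R$, with ties broken arbitrarily, and
$$
\tau_r(Y):=\|Y-\mathcal T_r(Y)\| .
$$
For a factored matrix $Y=Y'Y''^T$, the weight enters only through the small matrix $Y'^TNY'$. Rounding errors are neglected.

### 3.2. The ChebyshevT Method

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kind, and set
$$
t_l:=T_l(d/c)=\cosh l\theta,\qquad \alpha_l:=\frac{2t_l}{ct_{l+1}},\qquad \beta_l:=\frac{t_{l-1}}{t_{l+1}} .
$$
The untruncated iteration is
$$
X_1=X_0+\tfrac1d\mathcal R(X_0),\qquad X_{l+1}=X_l+\alpha_l\mathcal R(X_l)+\beta_l(X_l-X_{l-1}). \tag{3.1}
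$$
For a truncation operator $\mathcal T$, the ChebyshevT method of [1] computes
$$
\hat R_l=P^{-1}\mathcal T(B-F(\hat X_l)),\qquad
\hat\Phi_l=\mathcal T(\alpha_l\hat R_l+\beta_l\hat\Phi_{l-1}),\qquad
\hat X_{l+1}=\mathcal T(\hat X_l+\hat\Phi_l),
$$
except that $\hat\Phi_0=\hat R_0/d$.

### 3.3. The ChebyshevC Method

**Algorithm 3.1 (Compensated Truncated Chebyshev Method).** Choose ranks $R\le R'$ and a start matrix $\hat X_0$ of rank at most $R$. Set $G_0=0$ and $Y_1=\hat X_0+\frac1d\mathcal R(\hat X_0)$. For $l=1,2,\dots$, compute
$$
\begin{aligned}
\hat X_l&=\mathcal T_R(Y_l),\qquad G_l=\mathcal T_{R'}(Y_l)-\hat X_l,\\
Y_{l+1}&=\hat X_l+\alpha_l\mathcal R(\hat X_l)+\beta_l(\hat X_l-\hat X_{l-1}+G_{l-1}).
\end{aligned}
$$

Both truncations use the same singular value decomposition, and the residual is not truncated separately. The operators $F$ and $P^{-1}$ act only on the rank-$R$ iterates and on $B$.

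Put $k:=\operatorname{rank}B+KR$. Then
$$
\operatorname{rank}Y_l\le R'+k,\qquad \operatorname{rank}Y_l\le \operatorname{rank}B+KlR. \tag{3.2}
$$
The first bound holds because $G_{l-1}-\hat X_{l-1}$ has rank at most $R'$ and the other terms of $Y_{l+1}$ have total rank at most $k$. For the second, induction shows that the rows of $Y_l$ lie in the span of the rows of $B$, $\hat X_j$ and $\hat X_jD_i$ with $j<l$. In particular, the storage is $O((M+m)(R'+k))$ for all $l$.

## 4. Theoretical Error Bounds

Perturbed Chebyshev iterations are classical. Woźniakowski [4] treats rounding errors for positive definite matrices. Golub and Overton [5] treat errors proportional to the residual, and the representation by the polynomials $U_n$ in Theorem 4.3 follows their approach. Low-rank Krylov methods with prescribed truncation tolerances are analyzed in [6].

Bounds in terms of the singular values of the solution are known for Richardson-type methods with adaptive ranks [7, 8]. At fixed rank, iterative hard thresholding for convex minimization with the standard step size needs $R$ of order $\kappa^2r$, and its rate is $1-\Theta(1/\kappa)$ [9, 10]. Other thresholding rules [10] and adaptive regularization [11] make the rank linear in $\kappa$, and momentum is studied in [12]. These works allow non-quadratic objectives, but among linear equations they cover only symmetric ones, and they do not give the Chebyshev factor.

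Feeding back a compression error is a standard device [13]. Our energy argument is in the spirit of the passivity analysis of wave digital filters [14]. Its key point is that a delay of two steps with the weight $\beta_l$ propagates truncation errors by $T_n$ instead of $U_n$.

Assumption 2.1 is in force throughout this section.

### 4.1. Chebyshev Polynomials of the System Matrix

For $n\ge0$ put $\mathcal F_n:=\gamma^{-n}T_n(\mathcal S)$ and $\mathcal F_{-n}:=\mathcal F_n^*$. For polynomials $f=\sum_jf_j\xi^j$ and $g=\sum_ig_i\xi^i$ with coefficients in $\mathbb R^{M\times m}$, define
$$
[f,g]:=\sum_{i,j}\langle\mathcal F_{j-i}f_j,g_i\rangle,\qquad \operatorname{ev}f:=\sum_j\mathcal F_jf_j .
$$
Matrices are identified with constant polynomials. The next lemma is a form of the double-layer positivity of [15], and its last inequality is Beckermann's bound for Faber polynomials [16].

**Lemma 4.1 (Positivity).** The symmetric form $[\cdot,\cdot]$ is positive semidefinite. For every matrix $Z$, its seminorm $|\cdot|$ satisfies
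$$
|\xi f|=|f|,\qquad |Z|=\|Z\|,\qquad [f,Z]=\langle\operatorname{ev}f,Z\rangle,\qquad \|\operatorname{ev}f\|\le|f| .
$$
In particular, $\|T_n(\mathcal S)\|\le\gamma^n$.

*Proof.* For complex $z$ with $0<|z|<1/\gamma$, let
$$
\mathcal H(z):=\frac{1+z^2-2z\mathcal S}{1-z^2}=\frac{J(w)-\mathcal S}{wJ'(w)},\qquad w:=\frac1z,\quad J(w):=\frac{w+w^{-1}}2 .
$$
The image under $J$ of the circle of radius $|w|$ is an ellipse with outward normal $wJ'(w)$ at $J(w)$. The numerical range of $\mathcal S$ lies in its interior. By convexity, $\mathcal H(z)$ has a positive definite Hermitian part. Hence so has its inverse
$$
\mathcal H(z)^{-1}=I+2\sum_{n\ge1}T_n(\mathcal S)z^n, \tag{4.1}
$$
which is analytic for $|z|<1/\gamma$.

At $z=se^{\mathrm i\varphi}/\gamma$ with $0<s<1$, the Hermitian part of (4.1) is $\sum_{n\in\mathbb Z}s^{|n|}\mathcal F_ne^{\mathrm in\varphi}$. Test it with $f(e^{-\mathrm i\varphi})$, integrate over $\varphi$, and let $s\to1$. This gives $[f,f]\ge0$.

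The three identities follow from the definition. The Cauchy–Schwarz inequality with $Z=\operatorname{ev}f$ gives $\|\operatorname{ev}f\|\le|f|$. For the last claim take $f=\xi^nZ$. ∎

**Lemma 4.2 (Summation).** Let $(\omega_n)_{n\ge0}$ be nonnegative and nondecreasing, with $\Omega:=\sum_nq_0^n\omega_n<\infty$. Then for $l\ge0$,
$$
\tfrac12\omega_l+\sum_{j=1}^lt_j\omega_{l-j}\le\tfrac12q_0^{-l}\Omega\le t_l\Omega .
$$

*Proof.* Sum the inequalities $t_j\omega_{l-j}\le\frac12(q_0^{-j}\omega_{l-j}+q_0^j\omega_{l+j})$, and use $t_l\ge q_0^{-l}/2$. ∎

### 4.2. ChebyshevT Error Bounds

We use the error model of [1]. The truncations perturb $\hat R_l$, $\hat\Phi_l$ and $\hat X_l$ by arbitrary matrices with
$$
\|\mathcal E^R_l\|\le\epsilon_R,\qquad \|\mathcal E^\Phi_l\|\le\epsilon,\qquad \|\mathcal E^X_l\|\le\epsilon .
$$
Define $\omega_{-1}:=0$ and
$$
\sum_{n\ge0}\omega_n\xi^n:=\frac{1+\gamma\xi}{(1-\gamma\xi)(1-\xi^2)} .
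$$
For $\gamma=1$ this gives $\omega_n=n+1$.

**Theorem 4.3 (Approximation Error of ChebyshevT).** Let $\hat X_0=X_0$. For every $l\ge1$,
$$
\begin{aligned}
t_l\|\hat X_l-X_l\|\le{}&\frac{\epsilon_R}c\Big(\omega_{l-1}+2\sum_{j=1}^{l-1}t_j\omega_{l-1-j}\Big)+\epsilon\sum_{j=2}^lt_j\omega_{l-j}\\
&+\epsilon\sum_{j=1}^l(t_j\omega_{l-j}+t_{j-1}\omega_{l-j-1}).
\end{aligned}\tag{4.2}
$$
Consequently,
$$
\|\hat X_l-X_l\|\le\frac{1+q}{(1-q)(1-q_0^2)}\Big(\frac{2q_0}c\,\epsilon_R+(2+q_0^2)\,\epsilon\Big). \tag{4.3}
$$
If $\gamma=1$ and $d+c$ is an eigenvalue of $\mathcal A_P$, then for each $l$ some admissible errors give equality in (4.2). In that case these worst-case errors tend to the right-hand side of (4.3) as $l\to\infty$.

*Proof.* Eliminate $\hat\Phi_{l-1}=\hat X_l-\hat X_{l-1}-\mathcal E^X_l$ and put $u_l=t_l(\hat X_l-X_l)$. Since $t_{l+1}+t_{l-1}=2dt_l/c$, we obtain $u_0=0$, $u_1=\mathcal E_0^R/c+t_1\mathcal E^X_1$ and
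$$
u_{l+1}=2\mathcal Su_l-u_{l-1}+\tfrac{2t_l}c\mathcal E^R_l+t_{l+1}(\mathcal E^\Phi_l+\mathcal E^X_{l+1})-t_{l-1}\mathcal E^X_l .
$$
With $U_n=U_n(\mathcal S)$ and $U_{-1}=0$, the solution is
$$
\begin{aligned}
u_l={}&\frac1c\Big(U_{l-1}\mathcal E^R_0+2\sum_{j=1}^{l-1}t_jU_{l-1-j}\mathcal E^R_j\Big)+\sum_{j=2}^lt_jU_{l-j}\mathcal E^\Phi_{j-1}\\
&+\sum_{j=1}^l(t_jU_{l-j}-t_{j-1}U_{l-j-1})\mathcal E^X_j .
\end{aligned}
$$
The generating function of the $U_n$ is (4.1) divided by $1-z^2$. Lemma 4.1 therefore gives $\|U_n\|\le\omega_n$, which proves (4.2).

The sequence $\omega_n$ is nondecreasing, because $\omega_n$ is the sum of the terms with indices $n,n-2,\dots$ of the increasing sequence $1,2\gamma,2\gamma^2,\dots$. The corresponding $\Omega$ is the first factor in (4.3). By Lemma 4.2, the bracket in (4.2) is at most $2q_0t_l\Omega$ and the middle sum is at most $t_l\Omega$. For $l\ge2$, the last sum is at most
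$$
\Big(\tfrac12\omega_l+\sum_{j=1}^lt_j\omega_{l-j}\Big)+\Big(\tfrac12\omega_{l-2}+\sum_{j=1}^{l-2}t_j\omega_{l-2-j}\Big)\le(1+q_0^2)t_l\Omega .
$$
For $l=1$ it is at most $t_1\Omega$. This proves (4.3).

For equality, let $\mathcal SZ=-Z$ with $\|Z\|=1$, so that $U_nZ=(-1)^n\omega_nZ$. Choose
$$
\mathcal E^R_j=(-1)^{l-1-j}\epsilon_RZ,\qquad \mathcal E^\Phi_j=(-1)^{l-1-j}\epsilon Z,\qquad \mathcal E^X_j=(-1)^{l-j}\epsilon Z .
$$
Then every term of $u_l$ is a nonnegative multiple of $Z$. The limit follows by dominated convergence, since $t_{l-n}/t_l\le2q_0^n$ and $t_{l-n}/t_l\to q_0^n$. ∎

### 4.3. ChebyshevC Error Bounds

For $1\le r\le R$ put
$$
L_0:=\sqrt{1+r/R}+\sqrt{r/R} .
$$
Related inequalities for hard thresholding appear in [10, 17]. The following one bounds the reflection $2\mathcal T_R-I$.

**Lemma 4.4 (Truncation Inequality).** Let $W=Y-\mathcal T_R(Y)$ and $\operatorname{rank}Z\le r$. Then
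$$
4\langle Z,W\rangle\le(L_0^2-1)\|Y-Z\|^2 .
$$

*Proof.* Let $x=\sqrt{1+R/r}$, so that $L_0^2-1=2/(x-1)$, and let $\tilde Y=Y+(x-1)W$. By the Eckart–Young theorem,
$$
\|Y-Z\|^2-2(x-1)\langle Z,W\rangle=\|Y\|^2-\|\tilde Y\|^2+\|\tilde Y-Z\|^2\ge\|Y\|^2-\|\mathcal T_r(\tilde Y)\|^2 .
$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, padded with zeros. The $r$ largest singular values of $\tilde Y$ are $\sigma_1,\dots,\sigma_{r-i}$ and $x\sigma_{R+1},\dots,x\sigma_{R+i}$ for some $0\le i\le r$. Hence the right-hand side is at least
$$
\sum_{j=r-i+1}^R\sigma_j^2-\frac Rr\sum_{j=R+1}^{R+i}\sigma_j^2\ge(R-r)\Big(1-\frac ir\Big)\sigma_{R+1}^2\ge0 .\qquad\blacksquare
$$

The second truncation in Algorithm 3.1 loses the part $\Gamma_l:=Y_l-\mathcal T_{R'}(Y_l)$. To account for it, define $H_1=H_2=0$, $J_0=0$, and for $l\ge1$
$$
H_{l+2}:=\beta_{l+1}(H_l+\Gamma_l),\qquad J_l:=Y_l-\hat X_l+H_l .
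$$

**Lemma 4.5 (Representation of the ChebyshevC Iterates).** Let $X_l$ satisfy (3.1) with any start $X_0$. Put $u_l=t_l(\hat X_l-X_l)$ and $g_l=t_lJ_l$. Then for $l\ge1$,
$$
u_l+g_l=T_l(\mathcal S)u_0-2\sum_{j=1}^{l-1}T_{l-j}(\mathcal S)g_j .
$$

*Proof.* For $l\ge1$ we have $J_l=G_l+\Gamma_l+H_l$. Therefore $\hat X_1+J_1=Y_1$ and
$$
\hat X_{l+1}+J_{l+1}=\hat X_l+\alpha_l\mathcal R(\hat X_l)+\beta_l(\hat X_l-\hat X_{l-1}+J_{l-1}).
$$
Subtracting (3.1) and scaling gives
$$
u_1+g_1=\mathcal Su_0,\qquad u_{l+1}+g_{l+1}=2\mathcal Su_l-u_{l-1}+g_{l-1} .
$$
For the formal series $u=\sum u_l\xi^l$ and $g=\sum g_l\xi^l$, this reads
$$
(1-2\xi\mathcal S+\xi^2)u=(1-\xi\mathcal S)u_0-(1-\xi^2)g .
$$
Now use (4.1) and $(1-2\xi\mathcal S+\xi^2)^{-1}(1-\xi\mathcal S)=\sum_nT_n(\mathcal S)\xi^n$. ∎

**Theorem 4.6 (Approximation Error of ChebyshevC).** Let Assumption 2.1 hold, and let $1\le r\le R\le R'$, $l\ge1$ and $L\ge L_0$. Suppose that one of the following conditions holds:

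1. $R'\ge\operatorname{rank}B+KlR$, or the second truncation is omitted.
2. $L>L_0$ and $\displaystyle R'\ge r+k\Big(\frac{L+1}{(L-L_0)(L-1)}\Big)^2$.

Let $X_j$ be the untruncated iterates from any start $X_0$. Then
$$
\|\hat X_l-X_l\|\le\frac{(L\gamma)^l}{t_l}\|\hat X_0-X_0\|+(1+L)\sum_{j=1}^l(L\gamma)^{l-j}\frac{t_j}{t_l}\tau_r(X_j). \tag{4.4}
$$
If $Lq<1$, then
$$
\|\hat X_l-X_l\|\le2(Lq)^l\|\hat X_0-X_0\|+\frac{1+L}{1-Lq}\max_{1\le j\le l}\tau_r(X_j). \tag{4.5}
$$

Condition 2 does not involve $l$. With $X_0=\hat X_0$, (4.5) bounds the quantity considered in [1] by data of the untruncated iteration alone.

*Proof.* Put $Z_j=\mathcal T_r(X_j)$, $w_j=t_j/\gamma^j$ and $\mu=(L+1)/(L-1)$.

*Step 1: the lost part.* We claim that for $j\le l$,
$$
\|\Gamma_j\|\le\delta\|Y_j-Z_j\|\qquad\text{with}\qquad L_0+\mu\delta\le L . \tag{4.6}
$$
Under condition 1, (3.2) gives $\Gamma_j=0$, and we take $\delta=0$. Under condition 2, let $\sigma$ be the $(R'+1)$st singular value of $Y_j$. Then $\|\Gamma_j\|^2\le k\sigma^2$ by (3.2), and $\|Y_j-Z_j\|^2\ge(R'-r)\sigma^2$ by the Eckart–Young theorem. So $\delta=\sqrt{k/(R'-r)}$ satisfies (4.6).

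*Step 2: the energy.* Define polynomials by $\psi_0=u_0$ and $\psi_j=\xi\psi_{j-1}-2w_jJ_j$. Lemma 4.5 states that
$$
\operatorname{ev}(\xi\psi_{j-1})=w_j(\hat X_j-X_j+J_j),\qquad \operatorname{ev}\psi_j=w_j(\hat X_j-X_j-J_j). \tag{4.7}
$$
Abbreviate $p_j=|\psi_j|$, $s_j=w_j\tau_r(X_j)$ and $h_j=w_j\|H_j\|$. Let
$$
f_j:=\xi\psi_{j-1}+w_j(X_j-Z_j-H_j).
$$
By (4.7) and Lemma 4.1,
$$
\operatorname{ev}f_j=w_j(Y_j-Z_j),\qquad w_j\|Y_j-Z_j\|\le|f_j|\le p_{j-1}+s_j+h_j . \tag{4.8}
$$

*Step 3: one truncation.* The remainder $W_j=Y_j-\hat X_j$ satisfies $\langle Y_j,W_j\rangle=\|W_j\|^2$. By Lemma 4.1, Lemma 4.4 and (4.8),
$$
\begin{aligned}
|f_j-2w_jW_j|^2&=|f_j|^2-4w_j^2\langle Y_j-Z_j,W_j\rangle+4w_j^2\|W_j\|^2\\
&=|f_j|^2+4w_j^2\langle Z_j,W_j\rangle\le L_0^2|f_j|^2 .
\end{aligned}
$$
Since $\psi_j=(f_j-2w_jW_j)-w_j(X_j-Z_j+H_j)$, it follows that
$$
p_j\le L_0p_{j-1}+(1+L_0)(s_j+h_j).
$$
Moreover $w_{j+2}\beta_{j+1}=w_j/\gamma^2\le w_j$. So (4.6) and (4.8) give
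$$
h_{j+2}\le h_j+\delta(p_{j-1}+s_j+h_j).
$$

*Step 4: summation.* Let $\Theta_j:=p_j+\mu(h_{j+1}+h_{j+2})$. The last two inequalities and (4.6) yield
$$
\Theta_j\le Lp_{j-1}+(1+L)s_j+(1+L+\mu)h_j+\mu h_{j+1}\le L\Theta_{j-1}+(1+L)s_j,
$$
because $1+L+\mu=L\mu$. Also $\Theta_0=\|\hat X_0-X_0\|$. As $L>1$, both $\Theta_{l-1}$ and $\Theta_l$ are at most
$$
L^l\Theta_0+(1+L)\sum_{j=1}^lL^{l-j}s_j .
$$
Adding the two identities in (4.7) gives $w_l\|\hat X_l-X_l\|\le\frac12(p_{l-1}+p_l)$, and (4.4) follows. Finally, (4.5) follows from $t_l\ge q_0^{-l}/2$ and Lemma 4.2 with $\omega_n=(L\gamma)^n$. ∎

**Corollary 4.7 (Convergence at Fixed Rank).** Let $R\ge r$ and
$$
\frac Rr>\frac{4q^2}{(1-q^2)^2}. \tag{4.9}
$$
For $\gamma=1$, the right-hand side equals $(\kappa-1)^2/(4\kappa)$. For every $L\in(L_0,1/q)$, every $R'\ge R$ satisfying condition 2, and all $l$,
$$
\|\hat X_l-X\|\le2(Lq)^l\|\hat X_0-X\|+\frac{1+L}{1-Lq}\tau_r(X). \tag{4.10}
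$$
If $R\ge20r/(1-q)^2$, the following explicit choices are possible.

(a) With $R'\ge r+400k/(1-q)^4$, the error after $l$ steps is at most
$$
2\Big(\frac{1+q}2\Big)^l\|\hat X_0-X\|+\frac5{1-q}\tau_r(X).
$$

(b) With a restart every $n=\lceil3/(1-q)\rceil$ steps and $R'=\operatorname{rank}B+KnR$, the error after $i$ cycles is at most
$$
2^{-i}\|\hat X_0-X\|+\frac{10}{1-q}\tau_r(X).
$$

*Proof.* Since $(L_0-L_0^{-1})/2=\sqrt{r/R}$, (4.9) is equivalent to $L_0q<1$. Apply (4.5) with $X_0=X$, for which $X_j=X$ for all $j$.

For (a) and (b), take $L=1+(1-q)/2$. Then $Lq\le(1+q)/2$ and
$$
L_0\le1+\sqrt{r/R}+r/(2R)\le1+(1-q)/4 .
$$
The fraction in condition 2 is thus at most $20/(1-q)^2$, which proves (a). In (b), condition 1 holds in every cycle, and $2(Lq)^n\le2e^{-3/2}<1/2$. Summing a geometric series completes the proof. ∎

## 5. Evaluation of the Error Bounds

For the example of [1] we have $d=1$, $c=0.6$ and $q_0=1/3$. In the norm supplied by Proposition 2.2, $\gamma>1$ can be taken arbitrarily close to $1$. The uniform bound (4.3) then approaches $2.5\,\epsilon_R+4.75\,\epsilon$. Condition (4.9) allows $R=r$ whenever $q<\sqrt2-1$, which includes this example.

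In the constructions below, $P=N=I$ and $\chi:=\sqrt{d^2-c^2}=c\sinh\theta$.

### 5.1. ChebyshevC Error Bound

**Proposition 5.1 (Sharpness of the Rank Condition).** Let $0<c\le a<d$ and
$$
1\le\frac Rr\le\frac{\chi^2a^2}{(d^2-a^2)^2}. \tag{5.1}
$$
There is an equation (1.1) with $K=R+r+1$ that satisfies Assumption 2.1 and has a solution of rank $r$, such that ChebyshevC with any $R'\ge R+r$ remains at a start matrix $\hat X_0\ne X$. The upper bound in (5.1) equals the threshold in (4.9) if $\gamma=1$, and it always exceeds a quarter of that threshold.

*Proof.* Let $M=m=R+r$. By the Schur–Horn theorem [18], there is a real orthogonal projector $\Pi$ of rank $R$ whose diagonal entries all equal $R/m$. Put
$$
\hat X_0=\Pi,\qquad X=x(I-\Pi),\qquad x=\frac{d\chi}{d^2-a^2} .
$$
The $j$th columns $y$ of $\Pi$ and $z$ of $I-\Pi$ are orthogonal, with squared lengths $R/m$ and $r/m$. For $v=xz-y$, (5.1) gives
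$$
m\big(\|\chi z-dv\|_2^2-a^2\|v\|_2^2\big)=(d^2-a^2)R-\frac{\chi^2a^2}{d^2-a^2}r\le0 .
$$
Hence a scaled reflection of norm at most $a$ maps $v$ to $\chi z-dv$. Adding $dI$ to it gives a symmetric matrix $A_j$ with spectrum in $[d-a,d+a]$ and $A_jv=\chi z$.

Let $F$ act on column $j$ by $A_j$, and let $B=F(X)$. Then $\mathcal R(\Pi)=\chi(I-\Pi)$. Using $\sinh(l+1)\theta-\sinh(l-1)\theta=2t_l\sinh\theta$, induction gives
$$
Y_l=\Pi+\tanh(l\theta)(I-\Pi),\qquad \hat X_l=\Pi .
$$

Finally, write $\gamma=e^\eta$ with $0\le\eta<\theta$. The quotient of the bounds in (5.1) and (4.9) is the square of $\sinh\theta\cosh\eta/\sinh(\theta+\eta)$. This number lies in $(\frac12,1]$ and equals $1$ for $\eta=0$. ∎

### 5.2. Methods Without Compensation

**Proposition 5.2 (Stagnation of ChebyshevT).** Let $\gamma=1$ and $\kappa>3+2\sqrt2$. For every $R$ there is an equation (1.1) with $K=2$ and $\operatorname{rank}B=\operatorname{rank}X=1$ that satisfies Assumption 2.1, such that ChebyshevT with $\mathcal T=\mathcal T_R$ remains at a start matrix $\hat X_0\ne X$.

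*Proof.* The hypothesis means $\cosh\theta=d/c<\sqrt2$. For $\nu=\chi/\sqrt2$, it implies $(d-\nu)^2+\nu^2<c^2$. Choose $0<\lambda<\nu$ with $(d-\lambda)^2+\nu^2\le c^2$.

Split $I_{2R+1}=[Q_1,Q_2,e]$ into blocks of widths $R$, $R$ and $1$, and put
$$
A_0=\operatorname{diag}(\lambda I_R,(2d-\lambda)I_R,d),\quad A_1=\nu(Q_1Q_2^T+Q_2Q_1^T),\quad D_1=\operatorname{diag}(I_R,-I_R).
$$
The matrices $A_0\pm A_1$ are symmetric with spectrum in $[d-c,d+c]$. Let $B$ be a nonzero multiple of $e\,(1,\dots,1)$ with $\|B\|<\nu-\lambda$. Then $X=B/d$.

Put $Z_1=Q_1[I_R,I_R]/\sqrt2$ and $Z_2=Q_2[I_R,-I_R]/\sqrt2$, and start at $Z_1$. The residual there is $(B-\lambda Z_1)-\nu Z_2$. The two summands have orthogonal row spaces and orthogonal column spaces, and the first has spectral norm below $\nu$. So the truncated residual is $-\nu Z_2$.

As long as the iterate equals $Z_1$, we have $\hat\Phi_l=-\nu\phi_lZ_2$ with $\phi_0=1/d$ and $\phi_l=\alpha_l+\beta_l\phi_{l-1}$. The next iterate is again $Z_1$ if $\chi\phi_l<\sqrt2$. The recursion gives $ct_lt_{l+1}\phi_l=1+2\sum_{j=1}^lt_j^2$. With $y=(2l+1)\theta$, this yields
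$$
\chi\phi_l=\frac{\sinh y+(2l+1)\sinh\theta}{\cosh y+\cosh\theta}\le\frac{\sinh y+y\cosh\theta}{\cosh y+\cosh\theta} .
$$
The last quotient is below $\sqrt2$, because $\cosh\theta<\sqrt2$ and
$$
\sqrt2\cosh y-\sinh y>(\sqrt2-1)(1+y^2/2)\ge\sqrt2\max\{y-\sqrt2,0\}.\qquad\blacksquare
$$

Here $\tau_1(X)=0$, so ChebyshevT satisfies no bound of the form (4.10), however large $R$ is. This example exploits the truncation of the residual. The next one shows that an exact residual does not suffice without the feedback.

**Remark 5.3 (Divergence Without Feedback).** Run Algorithm 3.1 with $R'=R$, so that $G_l=0$, and with $B=0$. Let $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $D=\operatorname{diag}(1,-1)$. Define $F=d-c\mathcal S$ by
$$
\sqrt2\,\mathcal S(Y)=(S\otimes I_2\otimes I_R)\,Y\,(D\otimes I_2\otimes I_R)+(D\otimes S\otimes I_R)\,Y\,(I_2\otimes D\otimes I_R).
$$
The left factors anticommute, so $\mathcal S$ is a self-adjoint involution and $\gamma=1$.

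Let $e_0,e_1$ be the unit vectors of $\mathbb R^2$, let $v_i=(1,(-1)^i)^T/\sqrt2$, and put $Z_{ij}=e_iv_i^T\otimes e_jv_j^T\otimes I_R$. Set
$$
(Z_0,Z_1,Z_2,Z_3)=(Z_{00},Z_{10},-Z_{11},-Z_{01}),\qquad Z_{l+4}=-Z_l .
$$
Then $\sqrt2\,\mathcal SZ_l=Z_{l+1}+Z_{l-1}$.

Start at $Z_0$ and resolve the tie in the first truncation in favor of $Z_1$. The scaled iterates $u_l=t_l\hat X_l$ satisfy $u_{l+1}=\mathcal T_R(2\mathcal Su_l-u_{l-1})$, and induction gives $u_l=2^{l/2-1}Z_l$ for $l\ge1$. For every $R$, the method therefore diverges when $q_0>1/\sqrt2$.

## 6. Conclusions

Under the numerical range condition, the exponential growth in the ChebyshevT bound of [1] does not occur, and the worst case in that error model is known exactly for self-adjoint operators. With delayed feedback of the truncation remainder, the assumed truncation accuracy can be replaced by the singular value decay of the untruncated iterates or of the solution. This holds for non-symmetric operators, without restarts and with fixed storage.

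The sufficient size of $R'$ in condition 2 is large, and we do not claim that it is optimal. For fluid-structure interaction matrices, the results hold in a weighted norm whose dependence on the mesh has not been quantified. The GMREST bound of [1] is not treated here.
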